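# Cubic repulsion doubles the capacity of liquid mixtures for globally stable sparse targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a mixture of $N$ components and $p$ random target compositions, each containing a fraction $q$ of the components. Call the targets globally stable if each has a lower grand potential than every state that is far from all of them. We determine the largest load $p/N$ at which this can be arranged, optimizing over all pairwise affinities and chemical potentials, in the limit $N\to\infty$ followed by $q\to0$. With pairwise interactions alone, this capacity is asymptotic to $1/[8q\log(1/q)]$. With the cubic repulsion of the liquid Hopfield model, at any fixed positive strength, it is asymptotically twice as large. No other single-component nonlinearity gives more. Hebbian affinities, supplemented by uniform terms, attain both values. The factor of two is the cost of partially localized states, which consist of a concentrated core and a dilute halo.

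**Significance statement.** Suitable interactions can make a many-component liquid form phases of prescribed composition, but a phase that is only metastable may later give way to an unwanted one. For sparse random targets, this work finds to leading order how many targets the best possible interactions can protect against all unwanted compositions. It identifies the competitors that set the limit and measures the benefit of nonlinear repulsion.

## INTRODUCTION

Cells build many different condensates from one pool of molecules. Models with random interactions describe how a large mixture loses its homogeneity [2], but they do not select the compositions that appear. This has motivated an inverse problem: given a list of target compositions, find interactions that stabilize them. It has mostly been studied by numerical optimization [3–5].

Braz Teixeira, Carugno, Neri and Sartori [1] gave an analytical solution modelled on associative memory [7]. In their liquid Hopfield model, up to $N-1$ targets are local minima of the grand potential when a cubic repulsion is strong enough. They attributed the need for this term to localization, the tendency of a liquid to concentrate on few components. They proposed that the competition between retrieval and localization is general, and that a nonzero capacity requires nonlinear repulsion.

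Testing this proposal requires control of all affinity matrices, since a better pairwise design might do the work of the cubic term. It also requires control of all competing compositions, since a distant localized phase can lie below a locally stable target. Global stability was examined in [1] numerically, for one family of matrices and small $N$.

Here we solve both problems for sparse random targets. A pairwise liquid can keep a number of targets proportional to $N$ below all unwanted states, so repulsion is not indispensable. Localization nevertheless imposes a cost that no pairwise design avoids, and this cost is asymptotically one half of the capacity.

We first define global stability and state the capacity theorems. We then describe the landscape of the optimal liquids and the states that defeat every design above capacity. Complete proofs are in the Supplementary Information (SI).

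## RESULTS

**Mixtures and targets.** We use the grand potential of [1], with $k_{\rm B}T=1$:

$$\omega(\rho)=-\tfrac12\rho^{T}J\rho-\mu\cdot\rho+\frac{v_3N^2}{6}\sum_i\rho_i^3+\sum_i\rho_i\log\rho_i+(1-|\rho|_1)\log(1-|\rho|_1). \tag{1}$$

The densities satisfy $\rho_i\ge0$ and $|\rho|_1=\sum_i\rho_i\le1$. The designer may choose any symmetric matrix $J$ and any vector $\mu$.

The targets $\xi^1,\dots,\xi^p$ are independent and uniform on

$$\Omega=\{\xi\in\{0,1\}^N:|\xi|_1=Q\},\qquad Q=qN .$$

Throughout, $q$ is rational, $N\to\infty$ along values for which $Q$ is an integer, and $p=\lfloor\alpha N\rfloor$ with a fixed load $\alpha>0$. We write $L=\log(1/q)$. "With high probability" (w.h.p.) refers to $N\to\infty$.

Fix a total density $\phi\in(0,1)$ and describe states by $x=Q\rho/\phi$. The composition prescribed by target $a$ is $x=\xi^a$.

**Global stability.** Fix a tolerance $\delta\in(0,1/2]$. A state $x$ is a *non-retrieval state* if $|x-\xi^a|_1>\delta Q$ for all $a$. The targets are *globally stable* if

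$$\omega(\xi^a)<\omega(x)\qquad\text{for every }a\text{ and every non-retrieval state }x. \tag{2}$$

A liquid prepared at a target then cannot reach a non-retrieval state by lowering $\omega$. Every global minimum is near a target. Near each target there is a local minimum that lies below all non-retrieval states.

**Capacity.** Set

$$c_*=\begin{cases}1/8,&v_3=0,\\ 1/4,&v_3>0,\end{cases}\qquad\qquad \gamma^a=\frac{\xi^a-q\mathbf 1}{\sqrt{q(1-q)}} .$$

**Theorem 1.** *Fix $\phi$, $\delta$, $v_3\ge0$ and $\varepsilon\in(0,1)$. For all sufficiently small $q$:*

*(i) If $\alpha\le(1-\varepsilon)c_*/(qL)$, then w.h.p. the targets are globally stable for equal chemical potentials and a matrix*
$$J=b_0\sum_a\gamma^a\gamma^{aT}+b_1NI+b_2\mathbf 1\mathbf 1^T .$$

*(ii) If $\alpha\ge(1+\varepsilon)c_*/(qL)$, then w.h.p. no choice of $J$ and $\mu$ makes them globally stable.*

The coefficients in (i) are explicit and remain bounded as $N\to\infty$ (Materials and Methods). In (ii) there is no restriction on the size, rank or structure of $J$.

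**Other nonlinearities.** Part (ii) is a case of a more general bound. Consider

$$\omega(\rho)=-\tfrac12\rho^TJ\rho-\mu\cdot\rho+\sum_iu_i(\rho_i)+U(|\rho|_1), \tag{3}$$

where the real functions $u_i$ and $U$ may depend on $N$ and on the targets.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$ and let $q$ be sufficiently small.*

*(A) If $\alpha\ge(1+\varepsilon)/(4qL)$, then w.h.p. no potential (3) satisfies (2).*

*(B) If $\alpha\ge(1+\varepsilon)/(8qL)$, then w.h.p. no potential (3) satisfies (2) whose $u_i$ are continuous on $[0,1]$ and $C^3$ on $(0,1)$, with $u_i'''\le0$.*

*Both statements remain true if $x$ parametrizes the densities by $\rho=\rho_-\mathbf 1+(\rho_+-\rho_-)x$, for any $0\le\rho_-<\rho_+$ with $Q\rho_++(N-Q)\rho_-<1$.*

The last sentence covers the two-level retrieval states of [1]. The mixing entropy $\rho\log\rho$ has a negative third derivative, so Theorem 2 implies Theorem 1(ii). Thus the sign of the third derivative determines whether a single-component nonlinearity can help, and the cubic term already gives the largest possible gain.

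**The Hebbian landscape.** Let $P=I-\mathbf 1\mathbf 1^T/N$. For $x\ge0$ define

$$\ell=\frac{|x|_1}{Q},\qquad r=\frac{|x|}{\sqrt Q},\qquad m=\max_a\frac{\xi^a\cdot x}{Q},\qquad h(x)=\frac{\sum_a(\gamma^a\cdot x)^2-p|Px|^2}{NQ},$$

where $|x|$ is the Euclidean norm. The function $h$ is the Hebbian attraction with its mean crosstalk removed. Below, $o_N(1)$ tends to zero as $N\to\infty$ at fixed $q$, and $o_q(1)$ tends to zero when $N\to\infty$ and then $q\to0$.

**Proposition 3.** *Fix $c>0$ and let $\alpha\le c/(qL)$. W.h.p., $h(\xi^a)=1-q+o_N(1)$ for all $a$, and the following hold.*

*(a) If $b=\sqrt{8c}\in[1/2,1)$, then for all $x\ge0$,*
$$h(x)\le r\,[m+b(\ell-m)]+o_q(1)(\ell^2+r^2).$$

*(b) If $b=\sqrt{4c}<1$, then for all binary $x$ with $\ell\le2$,*
$$h(x)\le\ell\,[m+b(\ell-m)]+2|\ell-1|+o_q(1).$$

Mass inside a target is rewarded at rate 1, and the remaining mass at rate at most $b$. A pairwise liquid can fix $\ell$ and $r$, but it must face all nonnegative $x$. Cubic repulsion can confine the liquid to nearly binary states, where $b$ is smaller by a factor $\sqrt2$.

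**Core–halo states.** The following competitor explains the difference. Choose about $Q/L^2$ components at random and give each a concentration close to $L$. This core contributes a fraction of order $1/L$ of the mass $\sum x_i$, but nearly all of $\sum x_i^2$. Spread the remaining mass thinly over the components that the core attracts most. This halo carries nearly all the mass and almost none of $\sum x_i^2$.

The resulting state has essentially the same $\ell$ and $r$ as a target, and hence the same participation ratio. Uniform quadratic terms cannot distinguish it from a target. Its cubic energy, however, is about $L$ times larger.

Let $c=\alpha qL$. We show that an ensemble of such states approximately reproduces the pair correlations of the targets, amplified by a factor $\sqrt{8c}$. An ensemble of binary states achieves any factor below $\sqrt{4c}$. When the factor exceeds 1, interactions that reward the targets' correlations should reward these competitors even more.

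**From approximate correlations to all interactions.** The last inference needs proof, because $J$ is unbounded and could exploit a small error in the correlations. We show that (2) forces $J$ to split into three parts:

- a part of controlled Frobenius norm, which cannot detect the error;
- a few large rows, which contribute little to the energy of the targets;
- a part that can be specified with $O(qN^2)$ bits.

The third part carries too little information to matter. By concentration of measure, a slight change of the targets yields competitors that it does not penalize.

## DISCUSSION

**Summary.** For sparse random targets, the number that can be made globally stable is asymptotically $N^2/[8Q\log(N/Q)]$ in a pairwise liquid. With cubic repulsion it is $N^2/[4Q\log(N/Q)]$. For small $q$, both exceed $N-1$ by an arbitrarily large factor.

**The cost of localization.** These results make the trade-off proposed in [1] quantitative and independent of the learning rule. They also revise it, since a nonzero capacity does not require nonlinear repulsion. The instability found in [1] at $v_3=0$ concerns the projection matrix used there, which lacks the self-repulsion in our design.

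**Relationship to previous work.** Jacobs [3] predicted a threshold for local stability at fixed $Q$ from a random-graph argument. Its extrapolation to $Q=qN$ in [1] gives only about $q^{-2}$ targets. Chen and Jacobs [5] checked the global stability of designed phases by sampling. Marcato et al. [6] extended the local theory of [1] to phase-separated states.

In neural networks, the scale $1/(qL)$ goes back to Gardner [10] and to Tsodyks and Feigel'man [11], who found $1/(2qL)$ for fixed points of binary neurons. Threshold-linear units are treated in [12]. The distinction between local and global stability of Hebbian memories appears in [8]. Criterion (2) is a global version of Newman's energy-barrier criterion [9]. For Hebbian couplings and binary states, the constant $1/4$ is what a random-energy estimate [13] suggests. The contributions here are the constant $1/8$, its mechanism, and the proofs that both constants are optimal over all interactions.

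The proofs borrow the layered counting of generalized random energy models [13], weighted second moments [14], and the use of concentration to amplify an unlikely event [15]. A passage from approximate to exact feasibility also occurs in the recent solution of the ellipsoid fitting problem [16].

**Scope and perspective.** The constants are asymptotic in $q$, and the capacity at a fixed value such as $q=1/2$ is not determined. We claim neither exact coexistence of all targets nor the absence of higher metastable states.

Criterion (2) evaluates $\omega$ at the prescribed composition, with every component at its assigned density. A design that gave up some components and used them as buffers could generate effective many-body forces, and our upper bounds do not cover that weaker form of retrieval. The capacity of such designs is a natural next question.

## MATERIALS AND METHODS

**Notation.** Put $\sigma=\sqrt{q(1-q)}$, $\gamma(x)=(x-q\mathbf 1)/\sigma$ and $\Sigma=\{x\ge0:|x|_1=Q\}$. For binary $x$ we have $\gamma_i^2=1+\varkappa\gamma_i$, with $\varkappa=(1-2q)/\sigma$. We identify binary vectors with sets. The $p\times N$ matrix with rows $\gamma^a$ is $\Gamma$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Constants $C$ do not depend on $q$ or $N$, and constants $C_q$ do not depend on $N$. We always take $q$ small and then $N$ large.

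Let $\mathcal H$ be the space of symmetric matrices with zero diagonal and zero row sums, and let $\Pi$ be the orthogonal projection onto it. The space $\mathcal H$ is an irreducible representation of the permutation group, of dimension $N(N-3)/2$ (see [17]). Among symmetric matrices, its complement is $\{\operatorname{diag}(u)+v\mathbf 1^T+\mathbf 1v^T\}$. For symmetric $Y$ with $Y\mathbf 1=0$,

$$\Pi Y=Y-P\operatorname{diag}(u)P,\qquad\text{where}\quad(1-2/N)u_i+N^{-2}\textstyle\sum_ju_j=Y_{ii}. \tag{4}$$

The pair correlations of the targets are $R=\Pi(\Gamma^T\Gamma/p)$.

**Optimal interactions.** Let $\mathcal S=\sum_i\rho_i\log(N\rho_i)+(1-|\rho|_1)\log(1-|\rho|_1)$. Up to additive constants, the liquids of Theorem 1(i) are

$$\omega=L^2\big[\tfrac12(r^2+\ell^2)+(\ell-1)^2-h\big]+\mathcal S\qquad(v_3=0), \tag{5}$$

$$\omega=\frac{v_3\phi^3}{6q^2}\,e^2-L^2h+\mathcal S,\qquad e^2=\frac1Q\sum_ix_i(x_i-1)^2+(\ell-1)^2\qquad(v_3>0). \tag{6}$$

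Expanding in $\rho$ gives (1), with $J$ of the stated form and $b_0=2qL^2/\phi^2$.

**Probabilistic tools.** We use the following standard results.

(M1) For a standardized Bernoulli($q$) variable $\gamma$ and small $q$,
$$\log Ee^{t\gamma}\le\min\{t^2e^{|t|/\sigma}/2,\ t^2/(2qL)\}.$$
The second bound follows from the Kearns–Saul inequality [18].

(M2) Fix $K,\varrho>0$, and let $n$ be binomial or hypergeometric with mean at most $KqQ$. For $0\le t\le\varrho Q$,
$$\Pr(|n-En|\ge t)\le2\exp[-(1-o_q(1))Lt^2/(\varrho Q)].$$
This is uniform for $\varrho$ in compact subsets of $(0,\infty)$. It follows from Bennett's inequality, Hoeffding's comparison of the two distributions [19], and the fact that $[(1+s)\log(1+s)-s]/s^2$ decreases.

(M3) Decoupling [20]: if $\gamma$ has independent centred coordinates, $\gamma'$ is an independent copy and $F$ is convex, then
$$EF\Big(\sum_{i\ne j}z_iy_j\gamma_i\gamma_j\Big)\le EF\big(4(z\cdot\gamma)(y\cdot\gamma')\big).$$

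(M4) Let $\zeta$ have independent Bernoulli($s$) coordinates, with standardization $\hat\zeta$. Put $D_iF=\sqrt{s(1-s)}\,(F|_{\zeta_i=1}-F|_{\zeta_i=0})$. The Fourier expansion [24] gives
$$E[F\hat\zeta_i]=ED_iF,\qquad\operatorname{Cov}(F,F')=\int_0^1\sum_iE[D_iF(\zeta)\,D_iF'(\zeta^t)]\,dt,$$
where $\zeta^t$ resamples each coordinate with probability $1-t$. If $\sum_i(D_iF)^2\le v$ everywhere, then $\operatorname{Var}F\le v$ and $\Pr(|F-EF|\ge t)\le2e^{-s(1-s)t^2/(2v)}$ [21].

(M5) Sudakov's inequality [20]: a set of Gaussian width $w$ has a $t$-net of size at most $\exp(Cw^2/t^2)$.

# Supplementary Information

## I. Comparison with Bernoulli targets

For $\eta\in\{0,1\}^N$, obtain $\eta^\sharp\in\Omega$ by deleting or adding $\big||\eta|_1-Q\big|$ uniformly chosen components. Call a random $\eta$ *balanced* if $\|E\gamma(\eta)\gamma(\eta)^T\|\le C_q$, and $\big||\eta|_1-Q\big|\le N^{2/3}$ outside an event of probability $e^{-N^{1/4}}$.

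**Lemma S1.** *If $\eta$ is balanced, then $\Delta=\gamma(\eta^\sharp)-P\gamma(\eta)$ satisfies $\|E\Delta\Delta^T\|\le C_qN^{-1/3}$.*

*Proof.* We have $\Delta=P(\eta^\sharp-\eta)/\sigma$. Given a non-exceptional $\eta$, its mean is $-tP\gamma(\eta)$ with $0\le t\le C_qN^{-1/3}$, and its covariance has norm at most $C_qN^{-1/3}$. On the exceptional event use $|\Delta|^2\le C_qN$. ∎

Realize the targets as $\xi^a=(\tilde\xi^a)^\sharp$, where all $\tilde\xi^a_i$ are independent Bernoulli($q$). Define $\tilde\gamma^a$ and $\tilde\Gamma$ accordingly, and put $\tilde R=\tilde\Gamma^T\tilde\Gamma/p-I$. Lemma S1 and the matrix Chernoff inequality [23] give $\|\Gamma-\tilde\Gamma P\|^2\le C_qN^{2/3}\log N$ w.h.p. The extreme eigenvalues of $\tilde\Gamma^T\tilde\Gamma/p$ converge to the Marchenko–Pastur edges [22]. Hence w.h.p.

$$\|\Gamma^T\Gamma/p-P-P\tilde RP\|=o_N(1),\qquad\alpha\|\tilde R\|\le C(1+\sqrt\alpha). \tag{S1}$$

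The quantities

$$\tilde R_{ij},\qquad\frac{(\tilde R\mathbf 1)_i}{\sqrt N},\qquad\alpha(\tilde R^2)_{ij}-\delta_{ij},\qquad\frac{p^2}{N}\sum_j\tilde R_{ij}^4-3 \tag{S2}$$

are polynomials of degree at most 8 in independent Bernoulli variables, with second moments at most $C_q/N$. By hypercontractivity [24], their $k$th absolute moments are $O(N^{-k/2})$ for every fixed $k$. So w.h.p. they are all $o_N(1)$ simultaneously.

**Lemma S2.** *Let $\alpha=c/(qL)$ with $c\in[1/8,1/2]$, and let $\bar\gamma=p^{-1}\sum_a\gamma^a$. W.h.p. the target list is* typical*, meaning that:*

*(T1) $\|R\|+|\bar\gamma|\le C\sqrt{qL}$. The entries of $R$ and $\bar\gamma$ are $o_N(1)$, and so is $\|R-(\Gamma^T\Gamma/p-P)\|$.*

*(T2) $\alpha(R^2)_{ij}=\delta_{ij}+o_N(1)$ for all $i,j$. For all $i$ and all sets $I$,*
$$\sum_{j\in I}R_{ij}^2\le CqL\sqrt{|I|/N}+o_N(1).$$

*(T3) For every $v\in\{0,\pm1\}^p$ with $s$ nonzero entries,*
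$$|\Gamma^Tv|_1\le C\big[N\sqrt s+s\sqrt{N\log(ep/s)}\big]+C_qN.$$

*Proof.* By (4), (S1) and (S2), we have $\|R-P\tilde RP\|=o_N(1)$, and corresponding rows of $R$ and $\tilde R$ differ by $o_N(1)$ in Euclidean norm. The claims about $R$ follow from (S1), (S2) and Cauchy–Schwarz. The claims about $\bar\gamma$ follow from Chebyshev's and Hoeffding's inequalities.

For (T3), split $v$ and the sign vector of $\Gamma^Tv$ into positive and negative parts. For $A\subset[p]$ with $|A|=s$ and $B\subset[N]$, Bernstein's inequality gives $|\mathbf 1_A^T\Gamma\mathbf 1_B|\le C\sqrt{sNt}+Ct/\sigma$ with probability at least $1-2e^{-t}$. It applies here by [19]. Take $t=3N+s\log(ep/s)$ and a union bound. ∎

## II. Laplace transform of the crosstalk

In this section $\tilde\xi$ is one Bernoulli target and $\gamma=\gamma(\tilde\xi)$. Put $X(z,y)=\sum_{i\ne j}z_iy_j\gamma_i\gamma_j$.

**Lemma S3.** *Fix $K\ge1$ and put $\varrho=10^{-3}K^{-2}$. Let $z,y$ be unit vectors and $X=X(z,y)$.*

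*(a) If $|\theta|\le Kq$, then $Ee^{\theta X}\le1+C_Kq^2$.*

*(b) Let $z=\mathbf 1_S/\sqrt k$ with $Q/L\le k=|S|\le KQ$, and let $0\le\theta\le KqL\sqrt{k/Q}$. On the event $\mathcal G=\{|\tilde\xi\cap S|\le\varrho Q\}$,*
$$E[e^{\theta X}\mathbf 1_{\mathcal G}]\le\exp\big[(1+o_q(1))\,\theta^2(1+(z\cdot y)^2)/2\big].$$

*Proof.* Write $Z=z\cdot\gamma$ and $Y=y\cdot\gamma$, and let $G$ be a standard Gaussian.

(a) We have $Ee^{3KqZ^2}=E_GE\,e^{\sqrt{6Kq}\,GZ}$. By (M1), the logarithm $A\ge0$ of the inner expectation is at most both $C_KqG^2e^{C_K|G|}$ and $3KG^2/L$. Since $e^A\le1+Ae^A$, we get $Ee^{3KqZ^2}\le1+C_Kq$. Hence $E[Z^2e^{2KqZ^2}]\le C_K$, and likewise for $Y$. By (M3) and $e^t\le1+t+t^2e^{|t|}/2$,
$$Ee^{\theta X}\le1+8\theta^2\,E[Z^2e^{2KqZ^2}]\,E[Y^2e^{2KqY^2}]\le1+C_Kq^2 .$$

(b) We have $EX=0$ and $EX^2\le1+(z\cdot y)^2$. Since $1+t+t^2/2>0$, Taylor's formula and Hölder's inequality give
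$$E[e^{\theta X}\mathbf 1_{\mathcal G}]\le1+\tfrac12\theta^2EX^2+\theta^3\|X\|_4^3\,\big(E[e^{4\theta|X|}\mathbf 1_{\mathcal G}]\big)^{1/4}.$$
By (M3), $\|X\|_4\le4\|Z\|_4\|Y\|_4\le Cq^{-1/4}$. As $\theta\le K^{3/2}qL$, it suffices to bound the last expectation by a constant.

Write $X=ZY-z\cdot y-\varkappa\sum_iz_iy_i\gamma_i$, and use
$$4\theta|ZY|\le qLY^2/12+48\theta^2Z^2/(qL).$$
Apply Hölder's inequality with three equal exponents.

- The linear term has bounded exponential moments, because $\sum_i z_i^2y_i^2\le1/k\to0$.
- By (M1), $Ee^{qLY^2/4}\le Ee^{G^2/4}=\sqrt2$.
- With $D=|\tilde\xi\cap S|-kq$, we have $144\theta^2Z^2/(qL)\le288K^2LD^2/Q$. On $\mathcal G$ we have $|D|\le\varrho Q$. In this range (M2) gives the tail bound $2e^{-500K^2Lt^2/Q}$, so this factor is bounded too. ∎

## III. Proof of Proposition 3

The term of target $a$ contributes $1-q$ to $h(\xi^a)$. Given $\xi^a$, the other terms are independent. A fourth-moment bound for their sum and a union bound over $a$ give $h(\xi^a)=1-q+o_N(1)$.

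For $\mathcal C\subset[p]$ put
$$B_{\mathcal C}(z,y)=\frac1{NQ}\sum_{a\notin\mathcal C}X_a(z,y),$$
where $X_a$ is formed from $\tilde\xi^a$. We have $|x-Px|=\ell\sqrt{qQ}$ and $\sqrt{\alpha q}=o_q(1)$. So (S1) and (S2) give $h(x)=B_\emptyset(x,x)+o_q(1)$ uniformly for $\ell,r\le2$. Replacing $\xi^a$ by $\tilde\xi^a$ changes $m$ by $o_N(1)$. W.h.p., all $\tilde\xi^a$ have size $(1+o_N(1))Q$ and pairwise intersections of size at most $2qQ$.

Fix a small $\tau>0$. Take $K=\max\{2/\tau,\sqrt{2/c}\}$, with $\varrho$ as in Lemma S3. Constants in the $O(\cdot)$ terms below may depend on $\tau$ and $c$. It suffices to prove the bounds with errors $C\sqrt\tau+o_q(1)$.

**Two uniform estimates.** Call $(\mathcal C,V)$ *admissible* if $|\mathcal C|\le2K/\varrho$ and $V\subset\bigcup_{a\in\mathcal C}\tilde\xi^a$. There are polynomially many choices of $\mathcal C$. Given the targets in $\mathcal C$, there are $e^{O(Q)}$ choices of $V$, and the other targets remain independent.

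Let $k_0=AQ/L$, with $A$ a large constant. We claim that w.h.p. the following hold for all admissible pairs, all sets $S$ of size $k\le KQ$, and all $y$ supported on $V\cup S$.

(E1) If $k\le k_0$, then $B_{\mathcal C}(y,y)\le\tau|y|^2/Q$.

(E2) If $k>k_0$ and $|\tilde\xi^a\cap S|\le\varrho Q$ for all $a\notin\mathcal C$, then
$$B_{\mathcal C}(\mathbf 1_S,y)\le(1+5\tau)\sqrt{2c}\;Q^{-3/2}\sqrt{k^2|y|^2+k(\mathbf 1_S\cdot y)^2}.$$

For (E2), let $z=\mathbf 1_S/\sqrt k$. Take $y$ in a $\tau$-net of the unit sphere of the Hilbert norm $(|y|^2+(z\cdot y)^2)^{1/2}$. The number of choices of $(\mathcal C,V,S,y)$ is $e^{kL+O(Q)}$. This is at most $e^{(1+\tau)kL}$ once $A$ is large.

Put $p_0=cN/(qL)\ge p$ and apply Lemma S3(b) with $\theta=\sqrt{2kL/p_0}$. The probability that the condition on $S$ holds and that
$$\sum_{a\notin\mathcal C}X_a(z,y)>(1+2\tau)\sqrt{2kLp_0}$$
is at most $e^{-(1+4\tau-o_q(1))kL}$. A union bound therefore applies. Passing from the net to the sphere costs a factor $1/(1-\tau)$. Since $Lp_0=cN^2/Q$, this gives (E2).

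For (E1), the number of choices, including a $1/4$-net of unit vectors $y$, is at most $e^{A'Q}$ for a constant $A'$. Apply Lemma S3(a) with $\theta=\pm K'q$. The probability that $|\sum_{a\notin\mathcal C}X_a(y,y)|>\tau N/2$ is at most
$$2\exp(-K'\tau Q/2+C_{K'}cQ/L).$$
A large constant $K'$ makes the union bound succeed. Passing to the sphere costs a factor 2.

**States of small support.** Let $x\ge0$ have $\ell,r\le2$ and support $T$, with $|T|\le KQ$. Put
$$\mathcal C=\{a:|\tilde\xi^a\cap T|>\varrho Q\},\qquad V=T\cap\bigcup_{a\in\mathcal C}\tilde\xi^a .$$
The bound on pairwise intersections and inclusion–exclusion show that $(\mathcal C,V)$ is admissible. Write $x=x_V+x'$ and $u=|x_V|_1/Q$. Let $m_a=\tilde\xi^a\cdot x/Q$ and $m_0=\max_{a\in\mathcal C}m_a\le u$, with $m_0=0$ if $\mathcal C$ is empty.

The targets in $\mathcal C$ contribute at most $\sum_{\mathcal C}m_a^2+o_q(1)$ to $B_\emptyset(x,x)$. By Cauchy–Schwarz, their pairwise intersections carry mass $o_q(1)Q$. Removing these intersections leaves disjoint sets, so
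$$\sum_{\mathcal C}m_a^2\le\min\{m_0u,\,r^2\}+o_q(1)\le r\sqrt{m_0u}+o_q(1). \tag{S3}$$

For the other targets, slice $x'$ into layers. Put
$$S_s=\{i:x_i'>s\},\qquad k(s)=|S_s|,\qquad y_s=x_V+(x'-s)_+ .$$
Let $s_0$ be the least $s\ge0$ with $k(s)\le k_0$. Since $dy_s/ds=-\mathbf 1_{S_s}$,
$$B_{\mathcal C}(x,x)=B_{\mathcal C}(y_{s_0},y_{s_0})+2\int_0^{s_0}B_{\mathcal C}(\mathbf 1_{S_s},y_s)\,ds .$$
Set $n(s)=|y_s|^2$ and $t(s)=\mathbf 1_{S_s}\cdot y_s$. Then $n'=-2t$ and $t'=-k$, so
$$\sqrt{k^2n+kt^2}\le k\sqrt n+t^2/\sqrt n=-(t\sqrt n)' .$$
As $t(0)\sqrt{n(0)}=Q^{3/2}(\ell-u)r$, (E1) and (E2) yield
$$B_{\mathcal C}(x,x)\le\sqrt{8c}\,(\ell-u)r+C\tau .$$
For $b\ge1/2$ we have $\sqrt{m_0u}\le m_0+b(u-m_0)$. With (S3), this proves the bound in (a) for such $x$.

**General states.** By homogeneity assume $\max\{\ell,r\}=1$. Round each coordinate below $\tau$ to $0$ or $\tau$, independently and without bias. The form $B_\emptyset$ has zero diagonal, so its expected value is unchanged.

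By Hoeffding's inequality, $\ell$, $r^2$ and $m$ increase by at most $2\tau$, except with exponentially small probability. The form is polynomially bounded. Hence some rounding has these properties and lowers the form by at most $o_N(1)$. Its support has size at most $2Q/\tau\le KQ$. This proves (a).

**Binary states.** Write $x=\mathbf 1_V+\mathbf 1_S$. If $|S|\le k_0$, use (E1). Otherwise apply (E1) and (E2) to
$$B_{\mathcal C}(x,x)=B_{\mathcal C}(\mathbf 1_V,\mathbf 1_V)+2B_{\mathcal C}(\mathbf 1_S,\mathbf 1_V+\tfrac12\mathbf 1_S).$$
In both cases, with $b=\sqrt{4c}$,
$$h(x)\le m_0u+b(\ell-u)\sqrt{\ell+u}+C\tau+o_q(1).$$
Now use $\sqrt{\ell+u}\le\ell+u+|\ell-1|$ and
$$m_0u+b(\ell^2-u^2)\le b\ell^2+(1-b)m_0\ell .$$
This proves (b). ∎

## IV. Proof of Theorem 1(i)

We may assume $\varepsilon\le3/4$. Apply Proposition 3 with $c=(1-\varepsilon)c_*$. We have $\mathcal S\ge-\log2$ everywhere and $\mathcal S\le L$ at the targets. Suppose that $\omega(x)\le\omega(\xi^a)$ for some $a$. We show that $x$ lies within $o_q(1)Q$ of a target in $\ell_1$ distance.

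**Pairwise liquid.** The bracket in (5) is $o_q(1)$ at a target, so it is at most $o_q(1)$ at $x$. By Proposition 3(a), it is at least
$$\tfrac12(r-\ell)^2+(\ell-1)^2+(1-b)\,r(\ell-m)-o_q(1)(\ell^2+r^2).$$
Therefore $\ell$, $r$ and $m$ are all $1+o_q(1)$. Let $\xi$ be the target attaining $m$. Then $|x-\xi|^2/Q=r^2-2m+1=o_q(1)$. Cauchy–Schwarz bounds the $\ell_1$ error on $\xi$, and the mass outside $\xi$ is $(\ell-m)Q$.

**Cubic liquid.** By (S1), the matrix of $h$ has norm at most $Cq^{-1/2}/Q$. Also $r^2\le2\ell+e^2\le3(1+e^2)$. So (6) gives
$$h(x)\ge1-o_q(1),\qquad e^2\le Cq^{3/2}L^2 .$$
Let $\eta_i=\mathbf 1\{x_i>1/2\}$. We have $(x_i-\eta_i)^2\le2x_i(x_i-1)^2$, and $x_i\le4x_i(x_i-1)^2$ when $\eta_i=0$. Hence $|x-\eta|^2\le2e^2Q$ and $|x-\eta|_1\le CeQ$.

It follows that $|h(x)-h(\eta)|\le Cq^{1/4}L$ and $\ell(\eta)=1+o_q(1)$. Proposition 3(b) now gives $m(\eta)\ge1-o_q(1)$. Thus $\eta$, and with it $x$, is close to a target. ∎

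## V. Constraints on a liquid with globally stable targets

We turn to Theorem 2. Put $c=(1+\varepsilon)/4$ in Case A and $c=(1+\varepsilon)/8$ in Case B. We may take $\alpha=c/(qL)$. At a larger load, work with the first $p$ targets. The others enter only through the definition of non-retrieval states, where we use only that their number is $O(N)$.

Suppose that (2) holds. On $\Sigma$ the term $U$ is constant. On $\Omega$ each $u_i$ is an affine function of $x_i$.

In Case B, regard $u_i$ as a function of $x_i$. Take the quadratic that matches its values at $0$ and $1$ and its derivative at $1$. The interpolation error is $u_i'''(\cdot)\,x_i(x_i-1)^2/6\le0$, so the quadratic majorizes $u_i$ for $x_i\ge0$.

Hence there is a quadratic polynomial that equals $-\omega$ on $\Omega$ and, in Case B, is at most $-\omega$ on $\Sigma$. This holds for either parametrization in Theorem 2. By the description of the complement of $\mathcal H$, the polynomial equals, on $\Sigma$ and up to a constant,
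$$g(x)=f(x)+\sum_id_ix_i(x_i-1),\qquad f(x)=w\cdot\gamma(x)+\gamma(x)^TW\gamma(x),$$
with $w\perp\mathbf 1$ and $W\in\mathcal H$. In Case A take $d=0$. With $f_*=\min_af(\xi^a)$, condition (2) implies

$$g(x)<f_*\quad\text{for all non-retrieval }x\in\Omega\text{ (Case A), or }x\in\Sigma\text{ (Case B)}. \tag{S4}$$

For a vector put $\|v\|_q=\max\{|v|,\ q^{-1/2}\max_i|v_i|\}$. For a matrix, let $\|Y\|_q$ be the largest of:

- the operator norm $\|Y\|$;
- $q^{-1/2}$ times the largest Euclidean norm of a row or column;
- $q^{-1}\max_{ij}|Y_{ij}|$.

Define
$$\|f\|=\sup_{\|v\|_q\le1}w\cdot v+\sup_{\|Y\|_q\le1}\langle W,Y\rangle .$$
Then $|f|\le C_qN^2\|f\|$ on $\Sigma$.

A *ball* is a set $\{x:|x-\xi|_1\le Q/2\}$ with $\xi\in\Omega$. A probability measure on $\Omega$ is *diffuse* if every ball has mass at most $N^{-5}$. By (S4), a diffuse $\nu$ satisfies

$$\nu(f)\le f_*+o_N(1)\|f\|. \tag{S5}$$

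Suppose that $\eta$ is balanced and is a mixture of product Bernoulli laws with all parameters at most $0.4$. Then $\eta^\sharp$ is diffuse, by Hoeffding's inequality. The function $f$ is invariant under translations along $\mathbf 1$. So Lemma S1 and Cauchy–Schwarz give $Ef(\eta^\sharp)=Ef(\eta)+o_N(1)\|f\|$. Thus (S5) also bounds $Ef(\eta)$.

**Lemma S4.** *Let $0<t\le t'\le1/t$. Suppose that $\|Y\|\le t$, that the rows of $Y$ have norm at most $t\sqrt q$, that its columns have norm at most $t'\sqrt q$, and that $|Y_{ij}|\le tq$. Then*
$$\langle W,Y\rangle\le\tfrac92f_*+(Ctt'+o_N(1))\|f\| .$$

*Proof.* Let $\gamma'$ be a standardized Bernoulli($q$) vector. Put
$$H=Y\gamma'/\sqrt q,\qquad\varphi_j=\sqrt q\,(\sin H_j-E\sin H_j).$$
Given $\gamma'$, draw the $\eta_j$ independently with $E[\gamma_j(\eta)\mid\gamma']=(\gamma_j'+\varphi_j)/3$. The corresponding probabilities lie in $[0,0.4]$. We have $E\gamma(\eta)=0$, and off the diagonal
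$$9E\gamma\gamma^T=A_1+A_1^T+A_2,\qquad A_1=E\varphi\gamma'^T,\quad A_2=E\varphi\varphi^T .$$

By Taylor's formula, the matrix $D\varphi=(D_i\varphi_j)_{ji}$ equals $\operatorname{diag}(\cos H)Y+\mathcal E$, with $|\mathcal E_{ji}|\le Y_{ji}^2/q$. The absolute row sums of $\mathcal E$ are at most $t^2$, and its absolute column sums are at most $t'^2$. So $\|\mathcal E\|\le tt'$ by Schur's test. Using also $|\mathcal E_{ji}|\le t|Y_{ji}|$, we obtain $\|\mathcal E\|_q\le tt'$.

Since $1-E\cos H_j\le t^2/2$ and $A_1=ED\varphi$, we get $\|A_1-Y\|_q\le2tt'$.

By (M4), $\|A_2\|\le(t+tt')^2\le4tt'$. Also $A_2$ is positive semidefinite with diagonal at most $t^2q$. Its entries are therefore at most $t^2q$, and its squared row norms are at most $\|A_2\|t^2q$. Thus $\|A_2\|_q\le4tt'$.

Finally, $\eta$ is balanced. Indeed, $\|D\varphi\|\le2$, so (M4) controls the conditional mean of $|\eta|_1$, and Hoeffding's inequality controls the remaining fluctuation. Apply (S5) to $Ef(\eta)=\frac29\langle W,Y\rangle+O(tt')\|f\|$. ∎

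**Lemma S5.** *We have $f_*>0$. After dividing $g$ by $f_*$, we have $\|f\|\le C$ and $\max_i|d_i|\le N^5$.*

*Proof.* Let $\|v\|_q\le1$ and let $t$ be a small constant. Apply (S5) to independent Bernoulli variables with $E\gamma=tv$. Since $\|vv^T\|_q\le1$,
$$t\,w\cdot v\le f_*+(t^2+o_N(1))\|f\| .$$
Add Lemma S4 with $t'=t$ and take suprema. This gives
$$t\|f\|\le\tfrac{11}2f_*+(Ct^2+o_N(1))\|f\|,$$
so $\|f\|\le Cf_*$. By (S4), $f\ne0$. Hence $f_*>0$, and we normalize $f_*=1$.

In Case B, let $d_0$ be the mean of the $d_i$. The non-retrieval state $q\mathbf 1$ gives $d_0>-1$. Suppose the largest entry $d_i$ is positive. Use the non-retrieval state $x=u\mathbf 1+se_i$, with $s=N^{2/3}$ and $u=q-s/N$:
$$1>g(x)=f(x)-Nd_0u(1-u)+d_is(s+2u-1)\ge f(x)+d_i .$$
So $\max_id_i\le N^3$. Together with $d_0>-1$, this bounds all the entries. ∎

## VI. Test families rule out global stability

Write $\Xi$ for the target list. A *test family* consists of a set $\mathcal A$ of lists, with probability at least $1/2$, and probability measures $\nu_\Xi$ on $\Sigma$ for $\Xi\in\mathcal A$. We require that permuting the components preserves $\mathcal A$ and permutes $\nu_\Xi$ accordingly. We also require that

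$$\|\Pi\,\nu_\Xi(\gamma\gamma^T)-\lambda R(\Xi)\|_F\le q^{0.9}\sqrt N \tag{S6}$$

for a deterministic $\lambda\in[1+\varepsilon/10,\,2]$.

For Case A, Section VII constructs a test family of diffuse measures on $\Omega$. For Case B, Section VIII constructs two test families whose measures give every ball zero mass. The quantity $\nu_\Xi(\sum_ix_i(x_i-1))$ is positive for one family and negative for the other. Here we deduce Theorem 2 from these constructions.

A *swap* replaces one component of one target by another component.

**Lemma S6.** *If two typical lists differ by at most $q^{1/3}pQ$ swaps, then $\|R-R'\|_F\le Cq^{1/24}\sqrt{qLN}$.*

*Proof.* Put $D=\Gamma'-\Gamma$ and $\Delta=(\Gamma'^TD+D^T\Gamma)/p$. By (T1), $\|\Delta-(R'-R)\|_F=o_N(1)\sqrt N$.

The columns of $\sigma D$ lie in $\{0,\pm1\}^p$ and have on average at most $2q^{4/3}p$ nonzero entries. The bound in (T3) is increasing and concave in $s$. Summing it over the columns gives
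$$\sum_{ij}|\Delta_{ij}|\le Cq^{1/6}N^2/\sqrt p .$$
The entries with $|\Delta_{ij}|\le p^{-1/2}$ therefore have total square at most $Cq^{1/6}qLN$. There are at most $Cq^{1/6}N^2$ other entries. By (T2) and concavity, $R$ and $R'$ each have total square at most $Cq^{1/12}qLN$ on them. ∎

**Step 1: a small set of functions.** Let $B_*$ and $B_1$ be the unit balls of the nuclear norm and of the entrywise $\ell_1$ norm. Put $\mathcal K=C(B_*+q^{-1}B_1)$, with $C$ from Lemma S5. Its Gaussian width is at most $C'\sqrt N$. By (M5), it has a Frobenius net $\mathcal N\subset\mathcal K$ of radius $(qN)^{-1/2}$ and size at most $e^{C''qN^2}$.

Let $\mathcal F$ consist of the functions
$$f_0(x)=w'\cdot\gamma+\gamma^T(\Pi W')\gamma+\sum_id_i'x_i(x_i-1),$$
where $W'\in\mathcal N$, and $w',d'$ range over an $N^{-10}$-net of $\{v\perp\mathbf 1:|v|\le N^6\}$. This set is deterministic, and $\log|\mathcal F|\le CqN^2$. The average of any $f_0\in\mathcal F$ over all permutations is zero on $\Sigma$.

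**Step 2: a nearby list for every function.** Fix a test family and $f_0\in\mathcal F$. Let $\mathcal A(f_0)$ be the set of typical $\Xi'\in\mathcal A$ with $\nu_{\Xi'}(f_0)\ge0$. Every typical list in $\mathcal A$ has a permutation that lies in $\mathcal A(f_0)$. Therefore $\Pr(\mathcal A(f_0))\ge1/(3\,N!)$.

Let $\mathsf d$ be the swap distance from $\Xi$ to $\mathcal A(f_0)$. Expose the $pQ$ chosen components one at a time. Azuma's inequality gives
$$\Pr(|\mathsf d-E\mathsf d|\ge t)\le2e^{-t^2/(2pQ)} .$$
Since $\mathsf d=0$ on $\mathcal A(f_0)$, we have $E\mathsf d=o_N(1)N^2$. Consequently
$$\Pr(\mathsf d>q^{1/3}pQ)\le2\exp(-q^{2/3}N^2/(CL)).$$
For small $q$, this permits a union bound over $\mathcal F$.

Thus w.h.p. $\Xi$ is typical and, for each test family in use and **every** $f_0\in\mathcal F$, it is within $q^{1/3}pQ$ swaps of $\mathcal A(f_0)$. Fix such a $\Xi$. The rest of the argument is deterministic and applies to every $g$ satisfying (S4), normalized as in Lemma S5.

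**Step 3: removing the large rows.** The unit ball of $\|\cdot\|_q$ is an intersection of four norm balls, so its dual norm is the infimal convolution of their dual norms. The projection $\Pi$ identifies a matrix with its transpose. Hence
$$W=\Pi(W_0+W_1),\qquad W_0\in\mathcal K,\qquad\sum_i|(W_1)_{i\cdot}|\le Cq^{-1/2}.$$

Let $I$ index the $\lceil N/L^{16}\rceil$ largest rows of $W_1$. In this section, a bar on $W$, $W_0$, $W_1$, $R$ or $g$ denotes its average over all permutations of $I$. Then $\bar W_0\in\mathcal K$, and every row of $\bar W_1$ has norm at most $Cq^{-1/2}/|I|$. It follows that $\|\bar W_1\|_F^2\le CL^{16}/(qN)$. Approximating $\bar W_0$ in the net gives

$$\bar W=\Pi W'+W_2,\qquad W'\in\mathcal N,\quad W_2\in\mathcal H,\quad\|W_2\|_F\le CL^8/\sqrt{qN}. \tag{S7}$$

The averaging loses little of the targets' energy. The matrix $R-\bar R$ vanishes outside the rows and columns in $I$. Write it as $Y+Y^T$, where $Y$ consists of its columns in $I$, with the $I\times I$ block halved. By (T1) and (T2):

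- $\|Y\|\le C\sqrt{qL}$;
- the rows of $Y$ have norm at most $C\sqrt q\,L^{-7/2}$;
- the entries of $Y$ are $o_N(1)$.

Apply Lemma S4 to $LY$, with $t=CL^{-5/2}$ and $t'=CL^{3/2}$. This gives $\langle W,R-\bar R\rangle\le C/L$.

By (T1), both $\langle W',R\rangle$ and $w\cdot\bar\gamma$ are $o_q(1)$. Since $\langle\bar W,R\rangle=\langle W,\bar R\rangle$, we conclude that

$$\langle W_2,R\rangle\ge\langle W,R\rangle-o_q(1)=\frac1p\sum_af(\xi^a)-o_q(1)\ge1-o_q(1). \tag{S8}$$

**Step 4: the contradiction.** Let $d_0$ be the mean of $d$. By (S7) and Lemma S5, there is an $f_0\in\mathcal F$ such that, uniformly on $\Sigma$,
$$\bar g=f_0+\gamma^TW_2\gamma+d_0\sum_ix_i(x_i-1)+o_N(1).$$
In Case B, choose the test family for which the term containing $d_0$ has nonnegative mean. Take $\Xi'\in\mathcal A(f_0)$ from Step 2, and let $\nu$ be $\nu_{\Xi'}$ averaged over the permutations of $I$. By (S6)–(S8) and Lemma S6,
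$$\nu(g)=\nu_{\Xi'}(\bar g)\ge\lambda\langle W_2,R\rangle-CL^8\big(q^{0.4}+q^{1/24}\sqrt L\big)-o_N(1)\ge\lambda-o_q(1).$$
But $\nu$ is diffuse in Case A, and is supported on non-retrieval states in Case B. So (S4) and (S5) give $\nu(g)\le1+o_N(1)$. Since $\lambda\ge1+\varepsilon/10$, this is a contradiction for small $q$. ∎

It remains to construct the test families.

## VII. A binary test family

Let $c=(1+\varepsilon)/4$, $\lambda=1+\varepsilon/5$ and $\chi=\lambda^2/(4c)<1$. Fix $\chi'\in(\chi,1)$. For $\eta,\eta'\in\Omega$ put
$$\Phi(\eta)=\Pi(\gamma(\eta)\gamma(\eta)^T),\qquad A(\eta,\eta')=\frac{\langle\Phi(\eta),\Phi(\eta')\rangle}N,\qquad u=\frac{\gamma(\eta)\cdot\gamma(\eta')}N,\qquad z=u\sqrt N .$$
Equation (4) gives
$$A=z^2-\frac N{N-1}-\frac{\sqrt N\,\varkappa^2}{N-2}\,z .$$
In particular, $A\ge-\beta_N$ for a sequence $\beta_N\to1$.

For independent uniform arguments, $z$ converges to a standard Gaussian $G$, with all moments. Irreducibility of $\mathcal H$ and Schur's lemma give, for uniform $\xi$,

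$$EA(\xi,\eta)=0,\qquad E[A(\xi,\eta)A(\xi,\eta')]=\varsigma_NA(\eta,\eta')/N,\qquad\varsigma_N\to2. \tag{S9}$$

Set $\theta=\lambda/(2\alpha)$, so that $p\theta^2=(\chi+o_N(1))QL$. Define the weights
$$\Lambda_\eta=\prod_{a=1}^p\big(1+\theta A(\xi^a,\eta)\big),\qquad\hat\Lambda_\eta=\Lambda_\eta\mathbf 1\{\Lambda_\eta\le e^{\chi'QL}\}.$$
Every factor is at least $1/2$. With $E_\eta$ denoting the uniform average, put $Z=E_\eta\hat\Lambda_\eta$ and $M=E_\eta[\hat\Lambda_\eta\Phi(\eta)]$. Let $\nu_\Xi$ have density $\hat\Lambda_\eta/Z$.

**First moments.** Under the law with density $\Lambda_\eta$, the targets are independent. The mean of $A(\xi^a,\eta)$ tends to $2\theta=\lambda/\alpha$. The mean of $\log(1+\theta A)$ is $(1+o_q(1))\theta^2$. The law of large numbers and $\chi<\chi'$ give

$$EZ\to1,\qquad E\langle M,R\rangle/N\to\lambda/\alpha . \tag{S10}$$

Also $E\|R\|_F^2/N\to1/\alpha$.

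**Pairs with $u\le1/4$.** Put $\beta=\lambda^2/(2\alpha)=2\chi qL$. By (S9),
$$E\hat\Lambda_\eta\hat\Lambda_{\eta'}\le\big(1+\varsigma_N\theta^2A/N\big)^p\le\exp[(\beta+o_N(1))A].$$
We have $|\eta\cap\eta'|-qQ=(1-q)uQ$. So (M2), with $\varrho=1/4$, gives $\Pr(|z|\ge t)\le2e^{-3qLt^2}$ for $t\le\sqrt N/4$. Since $\beta<2qL$, the exponential bound is uniformly integrable on $\{u\le1/4\}$, even after multiplication by $1+z^2$.

**Pairs with $u>1/4$.** For $s\in[0,1]$, the truncation gives
$$E\hat\Lambda_\eta\hat\Lambda_{\eta'}\le e^{2(1-s)\chi'QL}\,E(\Lambda_\eta\Lambda_{\eta'})^s .$$
By Taylor expansion and (S9), each target contributes to the last expectation a factor
$$1+\theta^2\big[2s(s-1)+2s^2u^2+o_q(1)\big].$$
Choose $s=1/(1+u^2)$. The logarithm of the bound is then at most
$$\Big[\frac{2\chi'u^2}{1+u^2}+o_q(1)\Big]QL\le[\chi'u+o_q(1)]QL .$$
By (M2), overlap $u$ has probability at most $2e^{-(1-o_q(1))uQL}$. Since $\chi'<1$, the total expected weight of these pairs is exponentially small in $N$.

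**Conclusion.** Integrate the pair bounds against $1$ and against the nonnegative function $A+\beta_N$. This gives
$$\limsup_N EZ^2\le Ee^{\beta(G^2-1)}=1+O(\alpha^{-2}),$$
$$\limsup_N\big(E\|M\|_F^2/N+\beta_NEZ^2\big)\le E[G^2e^{\beta(G^2-1)}]=1+\lambda^2/\alpha+O(\alpha^{-2}).$$
Together with (S10) and $EZ^2\ge(EZ)^2$, these imply
$$E(Z-1)^2\le C/\alpha^2,\qquad E\|M-\lambda R\|_F^2\le CN/\alpha^2 .$$

By Markov's inequality, the following hold together with probability at least $1/2$:

- $Z\ge1/2$;
- $\|M/Z-\lambda R\|_F\le C\sqrt N/\alpha\le q^{0.9}\sqrt N$;
- $\nu_\Xi\otimes\nu_\Xi(u>1/4)\le N^{-10}$.

Let $\mathcal A$ be this permutation-invariant event. Two binary states in the same ball share at least $Q/2$ components, so they have $u>1/4$. Hence $\nu_\Xi$ is diffuse. ∎

## VIII. Core–halo test families

Let $c=(1+\varepsilon)/8$, let $v=1\pm\varepsilon/4$, and let $\mathcal A$ be the set of typical lists. The matrix $K=\sqrt\alpha\,R$ has bounded norm and entries $o_N(1)$. Its rows are asymptotically orthonormal, by (T2).

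**Construction.** Let $\zeta_i$ be independent Bernoulli($q'$), with $q'=q/L^2$. Define the core and its field by
$$y=s\zeta,\qquad s=L\sqrt v,\qquad H=K\hat\zeta .$$
Choose $T$ with $\Pr(G>T+1)=qL$, so that $T=(1+o_q(1))\sqrt{2L}$. Let $\Theta$ be a smooth nondecreasing function that equals $0$ below $T$ and $1$ above $T+1$. Define the halo by
$$z_j=c_j\Theta(H_j),\qquad c_j=\frac{q-sq'}{E\Theta(H_j)} .$$
Put $x=y+z$, so that $Ex=q\mathbf 1$.

By the Lindeberg central limit theorem, $(H_i(\zeta),H_j(\zeta^t))$ converges to a pair of independent standard Gaussians, uniformly in $i\ne j$ and $t\in[0,1]$. In particular, $0\le z_j\le2/L$ and
$$c_jE\Theta'(H_j)\to\kappa=(q-sq')\,\frac{E[G\,\Theta(G)]}{E\Theta(G)}=(1+o_q(1))\,q\sqrt{2L}.$$
Here we used Gaussian integration by parts, and the fact that the ratio lies in $[T,T+2]$.

**Correlations.** Taylor's formula gives
$$Dz=\operatorname{diag}\big(c_j\Theta'(H_j)\big)K+\mathcal E,\qquad|\mathcal E_{ji}|\le C_qK_{ji}^2 .$$
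Thus $\|\mathcal E\|\le C_q$ by Schur's test, and $\|\mathcal E\|_F=o_N(1)\sqrt N$. By (M4), up to Frobenius errors $o_N(1)\sqrt N$:

- $\operatorname{Cov}(z,y)$ equals $s\sqrt{q'(1-q')}\,\kappa K$;
- the off-diagonal part of $\operatorname{Cov}(z)$ equals that of $\kappa^2K^2$, whose Frobenius norm is at most $Cq^2L\sqrt N$.

The covariance of $y$ is diagonal, and $\Pi$ annihilates diagonal matrices. Consequently
$$\|\Pi\,E\gamma(x)\gamma(x)^T-\lambda R\|_F\le CqL\sqrt N,$$
where
$$\lambda=\frac{2s\sqrt{q'(1-q')}\,\kappa\sqrt\alpha}{\sigma^2}=\sqrt{8vc}+o_q(1).$$
For both choices of $v$, this $\lambda$ lies in $[1+\varepsilon/10,\,2]$.

**Fixing the mass.** Since $\|Dx\|\le C_q$, (M4) shows that $\|\operatorname{Cov}x\|\le C_q$. It also shows that $\big||x|_1-Q\big|\le N^{2/3}$ outside an event of probability $e^{-N^{1/4}}$. Condition on this bound, and let $\nu_\Xi$ be the law of $Qx/|x|_1$. The matrix $PE[\gamma\gamma^T]P$ changes by $o_N(1)$ in operator norm, so (S6) holds. The construction commutes with permutations.

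Under $\nu_\Xi$, every coordinate is at most $3/L$ or at least $L/2$. Hence $\sum_i\min(x_i,\xi_i)\le5Q/L$ for every $\xi\in\Omega$, and every ball has mass zero.

Finally, $Ey_i^2=vq$ and $E(z_i^2+2y_iz_i)\le Cq/L$. Therefore
$$\nu_\Xi\Big(\sum_ix_i(x_i-1)\Big)=Q\,\big(v-1+O(1/L)\big).$$
The two choices of $v$ give the two required signs. This completes the proof of Theorem 2, and with it Theorem 1. ∎
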